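# A short proof of finite convergence for the Kallio–Porteus methods under nondegeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kallio and Porteus introduced a class of feasible direction methods for linear programming. They proved that each method terminates on any nondegenerate program that has an optimal solution, by studying the limit of a hypothetical infinite run. We give a direct proof: between the departure of a variable from the basis and its return, the objective rises by more than a positive constant that depends only on the data. Under the same hypotheses on the program, the argument bounds the number of iterations and allows infinite sets of admissible directions. An example shows that the theorem fails if the entering variable may be chosen arbitrarily.

*Key words:* Linear Programming, Reduced Gradient Method, Feasible Direction, Finite Convergence.

## 1. Introduction

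The problem treated in this note is

$$\text{maximize } cx \quad\text{subject to}\quad Ax=b,\quad x\ge 0, \tag{LP}$$

where $A$ is a real $m\times n$ matrix of rank $m$. As in [2], (LP) is called *nondegenerate* if, for every basis matrix $B$, the vector $B^{-1}b$ has no zero entry.

The methods of Kallio and Porteus [2] extend the simplex method by letting nonbasic variables be positive and moving several of them at once. Their main result [2, Theorem 8] is that every such method solves (LP) in finitely many iterations, provided (LP) is nondegenerate and has an optimal solution. The difficulty is that the basis no longer determines the current point, so an increasing objective does not prevent a basis from recurring.

Our proof rests on one observation. When a variable returns to the basis, some nonbasic variable has grown during its absence from zero to more than a fixed amount $\delta$. Each unit of this growth raised the objective by at least a fixed amount $\rho$. Hence no variable can return infinitely often. Sections 2–4 describe the methods, and Section 5 gives the argument. No result of [2] is assumed.

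## 2. Preliminaries

A *basis* is a set $\beta$ of $m$ indices whose columns $a^i$ in $A$ form a nonsingular matrix $B$. The following notation always refers to the current basis. The set of nonbasic indices is $N$. The basic solution, which need not be feasible, is $p$. For $j\in N$, the vector $z^j$ is the solution of $Az=0$ whose $j$th component is $1$ and whose other nonbasic components are $0$. The number $cz^j$ is the *reduced cost* of $j$.

For $l\in\beta$ we have $p_l=(B^{-1}b)_l$ and $z^j_l=-(B^{-1}a^j)_l$. In particular, exchanging $l$ for $j$ gives a basis exactly when $z^j_l\ne0$.

Every solution of $Ax=b$ satisfies

$$x=p+\sum_{j\in N}x_jz^j, \tag{1}$$

because both sides solve the system and have the same nonbasic components.

## 3. Admissible directions

Let $x$ be feasible, let $\alpha=\{i: x_i=0\}$, and let $\beta$ be any basis. A method moves along a vector $\sum_{j\in N}w_jz^j$ whose weights satisfy:

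- **(D1)** $w_j\ge0$ for all $j\in N\cap\alpha$;
- **(D2)** $w\ne0$, and $w_j\,cz^j>0$ whenever $w_j\ne0$.

To specify a method, one assigns to each pair $(\alpha,\beta)$ a set $W(\alpha,\beta)$ of such vectors $w$, which must be nonempty whenever such a vector exists. These requirements are equivalent to conditions 1\* and 2\* of [2]. There the sets $W(\alpha,\beta)$ must also be finite, which we do not need.

**Lemma 1.** *If $W(\alpha,\beta)$ is empty, then $x$ is optimal.*

**Proof.** Let $j\in N$. If $cz^j>0$, the $j$th unit vector satisfies (D1) and (D2). If $cz^j<0$ and $x_j>0$, its negative does. Therefore $cz^j\le0$ and $x_j\,cz^j=0$ for all $j\in N$. By (1), every feasible $y$ has $cy\le cp=cx$. ∎

## 4. The methods

A method keeps its nonbasic variables in an ordered list. After step 1°, it performs steps 2°–4° for $k=1,2,\dots$.

**1°. Start.** Take any feasible $x^0$, any basis $\beta$, and any order for the list.

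**2°. Direction.** Let $\alpha=\{i:x^{k-1}_i=0\}$. Stop if $W(\alpha,\beta)$ is empty. Otherwise take any $w\in W(\alpha,\beta)$ and put $d=\sum_{j\in N}w_jz^j$.

**3°. Move.** Stop if $d\ge0$. Otherwise put $x^k=x^{k-1}+\theta d$, with $\theta$ as large as $x^k\ge0$ permits.

**4°. Basis.** If this move took a nonbasic variable from a positive value to zero, keep the basis and the list. Otherwise choose any $l\in\beta$ with $x^k_l=0$ to leave the basis. Call $j\in N$ a *candidate* if $x^k_j>0$ and $z^j_l\neq0$. The first candidate in the list enters the basis and is deleted from the list, and $l$ is appended to the end.

Moves with $\theta=0$ are allowed. By (D2) we have $cd>0$, so the objective never decreases.

A leaving variable exists whenever one is needed. Indeed, by the choice of $\theta$, some $i$ has $d_i<0$ and $x^k_i=0$. If $i$ is basic, it can serve as $l$. If $i$ is nonbasic, then $x^{k-1}_i>0$ by (D1), and the basis is kept. Lemma 2 will supply the entering variable.

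## 5. Proof of finite convergence under nondegeneracy

Throughout this section (LP) is nondegenerate. Since there are finitely many bases, we can fix $\rho>0$ and $\delta>0$, depending only on $A$, $b$ and $c$, such that for every basis

$$cz^j\ge\rho\quad\text{whenever } cz^j>0, \tag{2}$$

$$\delta\sum_{j\in N}|z^j_l|<|p_l|\quad\text{for all } l\in\beta. \tag{3}$$

**Lemma 2.** *Whenever step 4° chooses a leaving variable $l$, there is a candidate whose value exceeds $\delta$.*

**Proof.** As $x^k_l=0$, component $l$ of (1) reads $-p_l=\sum_{j\in N}z^j_lx^k_j$. Only candidates contribute to this sum. If none exceeded $\delta$, we would have $|p_l|\le\delta\sum_{j\in N}|z^j_l|$, contrary to (3). ∎

**Lemma 3.** *If a variable $e$ leaves the basis at iteration $s$ and next enters it at iteration $t$, then $cx^t-cx^s>\rho\delta$.*

**Proof.** By Lemma 2, some candidate $j$ at iteration $t$ has $x^t_j>\delta$. Since $e$ is the first candidate, $j$ either equals $e$ or stands behind it in the list. The list grows only at its end. So $j$ left the basis at some iteration $r$ with $s\le r<t$ and has been nonbasic ever since. In particular, $x^r_j=0$.

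In each iteration $k=r+1,\dots,t$ we have

$$cx^k-cx^{k-1}=\theta\sum_{i\in N}w_i\,cz^i\ \ge\ \theta\rho\,w_j=\rho\,(x^k_j-x^{k-1}_j).$$

The inequality holds because every term of the sum is nonnegative by (D2), and because $w_j>0$ implies $cz^j\ge\rho$ by (D2) and (2). Summing over $k$ gives

$$cx^t-cx^s\ \ge\ cx^t-cx^r\ \ge\ \rho\,x^t_j\ >\ \rho\delta. \qquad ∎$$

**Theorem 4.** *Let (LP) be nondegenerate and have an optimal solution $x^*$, and put $\Delta=cx^*-cx^0$. Then every method of the class stops at an optimal solution after finitely many iterations. It changes the basis at most $n\bigl(1+\Delta/(\rho\delta)\bigr)$ times, and it completes at most $n-m$ consecutive iterations without a basis change.*

**Proof.** By Lemma 3, the objective rises by more than $\rho\delta$ between successive entries of the same variable. Its total rise is at most $\Delta$. Hence each of the $n$ variables enters at most $1+\Delta/(\rho\delta)$ times.

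While the basis is fixed, (D2) lets each nonbasic variable move in one direction only, so it drops to zero at most once. Hence at most $n-m$ consecutive iterations keep the basis.

The method therefore stops. It cannot stop in 3°, since $d\ge0$, $Ad=0$ and $cd>0$ would make (LP) unbounded. So it stops in 2°, and the current point is optimal by Lemma 1. ∎

## 6. Discussion

The only earlier proof for the whole class that we know of is the one in [2]. It supposes that the run is infinite and uses the finiteness of the sets $W(\alpha,\beta)$ to bound the objective gain per unit distance from below. It deduces that the path has finite length and hence a limit. Two lemmas then show that eventually only variables vanishing at the limit can leave the basis. Finally, an exchange argument applied to the limit point shows that these variables cannot return.

Lemma 3 replaces that whole chain. It follows a single variable, and only while that variable is nonbasic, when its effect on the objective is given by its reduced cost. The length of the path and the motion of the basic variables never have to be estimated, and no limit is taken.

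The remaining ingredients are adapted from [2]. Lemma 1 is the usual optimality test [2, Lemmas 1–3]. Lemma 2 is a quantitative reading of the equation used in [2, Lemma 4]. The count of iterations with a fixed basis is [2, Lemma 7]. The idea of using the list to control re-entry is also due to Kallio and Porteus.

Measuring progress by a least improving reduced cost times a least positive value is familiar for the simplex method; see Kitahara and Mizuno [3]. There the gain is made in a single nondegenerate pivot, whereas here it accumulates over one absence from the basis. Using nondegeneracy to keep variables uniformly away from zero is likewise a familiar device in the study of reduced gradient methods. For the reduced gradient method itself, Kallio and Porteus credit Huard [1] with another rule that gives finite convergence under nondegeneracy.

We close with three remarks, none of which is needed for Theorem 4.

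*Other entering rules.* It is noted in [2] that a candidate of largest value may enter instead of the first one. Our proof covers this rule: take $j=e$ and $r=s$ in Lemma 3. Kallio and Porteus left open whether any restriction on the entering candidate is necessary. The Appendix shows that one is necessary for the class as a whole.

*Integer data.* Suppose, in addition to the hypotheses of Theorem 4, that $A$, $b$ and $c$ are integral. Let $D$ be the largest absolute value of an $m\times m$ minor of $A$. By Cramer's rule, $cz^j$ and $p_l$ are integer multiples of $1/\det B$, and $|z^j_l|\le D/|\det B|$. So $\rho=1/D$ and $\delta=1/(nD)$ satisfy (2) and (3), and there are at most $n+n^2D^2\Delta$ basis changes.

*Weaker nondegeneracy.* With a different $\delta$, Theorem 4 holds when only the basic feasible solutions are assumed to have $m$ positive components. Let $V$ be their number, and take $\delta>0$ so that all their positive components exceed $V\delta$. Every feasible point is a convex combination of basic feasible solutions plus a nonnegative vector [4, Ch. 8]. Thus $x^k\ge v/V$ for some basic feasible solution $v$, and the columns $a^j$ with $x^k_j>\delta$ span $\mathbf R^m$. One of them must have $(B^{-1}a^j)_l\ne0$. This $j$ differs from $l$ because $x^k_l=0$, so it is nonbasic and is a candidate. This proves Lemma 2, the only place where (3) was used.

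## Appendix. An example where an arbitrary choice of the entering variable prevents termination

Take the program

$$\begin{aligned}
\text{maximize}\quad & x_1+x_2+2x_3+2x_4\\
\text{subject to}\quad & x_1-x_2+x_3-x_4=1,\\
& x_1+x_2+x_3+x_4+x_5=4,\qquad x\ge0.
\end{aligned}$$

It is nondegenerate, because $b=(1,4)$ is not a multiple of any column. The second constraint gives $cx\le8$, with equality at $(0,0,\tfrac52,\tfrac32,0)$.

Let $W(\alpha,\beta)$ consist of all vectors with entries in $\{-1,0,1,3\}$ that satisfy (D1) and (D2). If any vector satisfies these conditions, so does a signed unit vector. These finite sets therefore meet all the requirements of [2]. We use the following two directions.

| Basis | Reduced costs | Direction $d$ |
|---|---|---|
| $\{1,5\}$ | $cz^2=2,\ cz^3=1,\ cz^4=3$ | $z^2+3z^3=(-2,1,3,0,-2)$ |
| $\{2,5\}$ | $cz^1=2,\ cz^3=3,\ cz^4=1$ | $z^1+3z^4=(1,-2,0,3,-2)$ |

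Each is admissible for its basis at every feasible point, and each has $cd=5$.

Start from $x^0=(1,0,0,0,3)$ with basis $\{1,5\}$, and allow any candidate to enter. We claim that the run can alternate between the two bases so that, after $k$ iterations, the basic one of $x_1,x_2$ equals $2^{-k}$, the other equals $0$, and $x_5=1+2^{1-k}$.

The claim holds for $k=0$. If it holds for $k$, the next move has $\theta=2^{-k-1}$. It takes the basic one of $x_1,x_2$ to zero, raises the other to $2^{-k-1}$, and leaves $x_5=1+2^{-k}$. No nonbasic variable decreases, so the basis changes. The one of $x_1,x_2$ just raised is a candidate, since $z^2_1=1$ in the first basis and $z^1_2=1$ in the second. Letting it enter completes the induction.

This run never stops, and its objective values $cx^k=6-5\cdot2^{-k}$ stay below $6$, while the optimal value is $8$.
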